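\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\sc Definition}
\newenvironment{remark}{\par\smallskip\noindent{\bf Remark.} }{\par\smallskip}
\newcommand{\K}{{\cal K}}
\newcommand{\M}{{\cal M}}
\newcommand{\Kmax}{{\cal K}_{\max}}
\newcommand{\St}{\mathit{St}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bounds on Key Appearance Equivocation\\ That Are Uniform over All Permutation Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a substitution cipher with equiprobable keys from a permutation group, and a memoryless source whose letter probabilities are at least $1/\nu$. Borissov and Lee bounded the key appearance equivocation for $L$ known letters by means of a sum over the maximal keys. Their bounds can differ by a factor exponential in the alphabet size. We prove that this sum and the equivocation agree up to a delay that does not depend on the group. If either is at most $1/2$ at length $L$, the other is at most the same value after $O(\min\{\nu,\,L\ln(2+\nu/L)\})$ further letters, with an absolute constant. Neither term of the minimum can be reduced in order. At every length we also have $\log(1+Z(c_qL))\le H({\bf K}|{\bf M}^L{\bf C}^L)\le\log(1+Z(L))$, where $Z$ is the expected number of spurious keys, $q$ is the largest orbit length, and $c_q=q\ln q/(q-1)$ is optimal. Finally, we find the exact constant in the asymptotics for a fixed cipher.
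\end{abstract}

\begin{IEEEkeywords}
key appearance equivocation, substitution ciphers, permutation groups, random bases.
\end{IEEEkeywords}

\section{Introduction}

Shannon \cite{Sha} measured the security of a cipher by the uncertainty left to an opponent with unlimited computing power. Hellman \cite{Hel} developed this approach by counting spurious decipherments. Simple substitution ciphers were then analysed by Blom \cite{Bl}, Dunham \cite{Dun} and Sgarro \cite{Sg}. Dunham proposed the key appearance equivocation $H(L)=H({\bf K}|{\bf M}^L{\bf C}^L)$ as a measure of resistance to a known-plaintext attack.

Borissov and Lee \cite{BL} extended Dunham's bounds to a memoryless source and equiprobable keys from any permutation group $\K$. Let $P_\pi$ be the probability of the set of letters fixed by the key $\pi$. Let $\Kmax$ consist of the nonidentity keys whose fixed sets are maximal, and let $R=\max_{\pi\in\Kmax}P_\pi$. In bits, their theorem is
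\begin{equation}\label{old}
R^L\le H(L)\le |\Kmax|\,R^L\log|\K| .
\end{equation}
The upper bound comes from the union bound $W(L)=\sum_{\pi\in\Kmax}P_\pi^L$. These inequalities give the decay exponent of a fixed cipher. They say much less about how much plaintext exposes the key, since their ratio can be exponential in the alphabet size.

Related questions have been studied elsewhere. In group theory, Liebeck and Shalev \cite{LS} used such union bounds to show that random points form a base. In coding theory, Samorodnitsky's inequality \cite{Sam}, sharpened in \cite{HSS} and extended to larger alphabets in \cite{AHO}, gives a converse. If the coordinates of a $q$-ary linear code are erased independently with probability $\lambda$, the equivocation is at least the logarithm of the weight enumerator at $(q^\lambda-1)/(q-1)$. This is the closest earlier result known to us. Its loss grows with $q$, which for ciphers is the largest orbit length. For small $\lambda$ it amounts to about $\nu\ln q$ extra letters, where $1/\nu$ is the least letter probability. For a transitive group and a uniform source, this is as long as it takes to see the whole alphabet. The Park--Pham theorem \cite{PP} applies to every increasing event, but it concerns an unspecified covering family and also has a logarithmic loss.

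Our main theorem, under the assumptions of \cite{BL} and with positive letter probabilities, has a loss that is independent of the group. For a delay $\Delta=O(\min\{\nu,L\ln(2+\nu/L)\})$ it gives
\[
H(L)\ge\min\{\tfrac12,\,W(L+\Delta)\},\qquad\quad H(L+\Delta)\le W(L)\quad\text{if }W(L)\le\tfrac12 .
\]
The proof bounds a first moment by giving each of its terms an event of comparable probability, the events being disjoint. This idea appears in the cut counting of Karger and Stein \cite{KS}, and in the converse to the Peierls argument due to Easo, Severo and Tassion \cite{EST}. The difficulty here is that bases of permutation groups lack the exchange property of spanning trees and vector space bases. Lemma~\ref{exchange} supplies a substitute valid in every permutation group.

In Section II we prove the main theorem, bounds that hold at all lengths, and the exact asymptotics. Section III gives four applications, two of which show that the delay has the right order. Section IV concludes.

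\section{Lower and Upper Bounds for the Equivocation}

The source is memoryless on $\M=\{1,\dots,N\}$, with letter probabilities $P(x)>0$. Put $\nu=1/\min_xP(x)$, so that $\nu\ge N$, with equality for the uniform source. The key is uniform on a nontrivial permutation group $\K$ of $\M$, is independent of the message, and acts letter by letter. The largest orbit length of $\K$ is $q$. We write $\log$ for $\log_2$.

For a permutation group $G$ on $\M$ and $X\subseteq\M$, let $G_X$ be the pointwise stabilizer of $X$, and put $G[X]=G_{\M\setminus X}$. The set $X$ is a \emph{base} of $G$ if $G_X=1$. The \emph{support} of a permutation or a group is the set of points it moves. The \emph{minimal degree} of a group is the least support size of a nonidentity element. We use two published results.
\begin{itemize}
\item Babai \cite{Bab}: for $n\ge2$, a chain of subgroups of $S_n$ has at most $2n-3$ strict inclusions. We use the bound $2n$, which holds for all $n\geq 0$.
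\item Kempe, Pyber and Shalev \cite[Theorem A]{KPS}: let $G\le S_n$ have minimal degree $m$. Then $|G|\le n^{10n/m}$ if $m\le\log n$, and $|G|\le2^{10n}$ if $m\ge\log n$.
\end{itemize}

\begin{lemma}\label{exchange}
Let $G$ be a permutation group on $\M$ with a base of at most $b$ letters, where $b\ge1$ is an integer. Let $B\subseteq\M$, $n=|B|$ and $\rho=e(1+n/b)$. Then there are sets $T_1,T_2\subseteq\M\setminus B$ such that
\[
|T_1|\le b+2n,\quad G_{T_1}=G[B],\qquad\quad |T_2|\le3b,\quad |G_{T_2}|\le\rho^{3b}\,|G[B]| .
\]
\end{lemma}

\begin{IEEEproof}
Among the bases of $G$ with at most $b$ letters, choose $Y$ with $|Y\cap B|$ least. Put $X=Y\cap B$ and $G^0=G_{Y\setminus B}$. Then $X$ is a base of $G^0$. For $g\in G^0$, the set $g(Y)=(Y\setminus B)\cup g(X)$ is again a base of $G$, so minimality forces $g(X)\subseteq B$. Hence $G^0$ acts faithfully on the invariant subset $\bigcup_{g\in G^0}g(X)$ of $B$, and embeds in $S_n$.

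While $G^i\ne G[B]$, choose a letter outside $B$ whose $G^i$-orbit is longest, and let $G^{i+1}$ be its stabilizer in $G^i$. This gives a strict chain $G^0>\dots>G^u=G[B]$, and $u\le2n$ by Babai's theorem. Let $T_1$ consist of $Y\setminus B$ and the $u$ chosen letters.

The indices $d_i=|G^i:G^{i+1}|$ are nonincreasing, because orbits only shrink. Let $J$ be the setwise stabilizer of $X$ in $G^0$, and let $a_i=|G^i:G^i\cap J|$. This is the number of images of the set $X$ under $G^i$. So the $a_i$ are nonincreasing, and
\[
a_0\le\binom{n}{|X|}\le\binom{n+b}{b}\le\rho^b .
\]
The group $J$ embeds in the symmetric group of $X$. Therefore $G^{i+1}\cap J\ne G^i\cap J$ for at most $2|X|$ values of $i$. For every other $i$ we have $d_i=a_i/a_{i+1}$, so the product of these other indices is at most $\rho^b$.

It follows that the number $s$ of indices exceeding $\rho$ is at most $2|X|+b$, and that the product of the remaining indices is at most $\rho^{2|X|+b}\le\rho^{3b}$. Let $T_2$ consist of $Y\setminus B$ and the first $s$ chosen letters. Then $|T_2|\le(b-|X|)+2|X|+b\le3b$, and $G_{T_2}=G^s$ has the required order.
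\end{IEEEproof}

\begin{lemma}\label{collect}
Draw $r$ letters independently from a distribution that gives probability at least $1/\nu$ to each letter of a set $T$, where $t=|T|\le r$. Then all letters of $T$ occur with probability at least $(11(1+\nu/r))^{-t}$.
\end{lemma}

\begin{IEEEproof}
Put $\mu=1/(r+\nu)$. Since $t\le r$ and $t\le\nu$, we have $t\mu\le1/2$. Mark draws at random so that, for each $x\in T$, a draw is a marked $x$ with probability exactly $\mu$. The probability that each $x\in T$ is marked exactly once is
\[
r(r-1)\cdots(r-t+1)\,\mu^t(1-t\mu)^{r-t}\ge(r\mu/e)^t\,4^{-t\mu r}\ge(r\mu/(4e))^t .
\]
Here we used $1-y\ge4^{-y}$ on $[0,1/2]$. Finally, $4e<11$.
\end{IEEEproof}

We now define the quantities to be compared.

\begin{definition}
Let $F(\pi)$ be the set of letters fixed by $\pi\in\K$, and put $P_\pi=P(F(\pi))$. A nonidentity key is \emph{maximal} if its fixed set is maximal under inclusion among those of nonidentity keys. A nonempty set $B\subseteq\M$ is \emph{closed} if it is the support of $\K[B]$.
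\end{definition}

\begin{definition}
Let $\St_L$ be the pointwise stabilizer in $\K$ of the letters of a random message of length $L$. Put
\[
Q(L)=\Pr\{\St_L\ne1\},\quad W(L)=\sum_{\pi\in\Kmax}P_\pi^L,\quad Z(L)=\sum_{\pi\ne1}P_\pi^L,\quad V(L)=\sum_{B\ \rm closed}(1-P(B))^L .
\]
The three sums are defined for all real $L>0$.
\end{definition}

The keys consistent with a message and its cryptogram form a coset of $\St_L$. Hence $H(L)=\E\log|\St_L|$, as shown in \cite{BL}. Likewise $Q(L)$ is the probability that the key is not determined, and $Z(L)=\E|\St_L|-1$ is the expected number of spurious keys. All these functions are nonincreasing, and for integers $L\ge1$
\begin{equation}\label{easy}
Q(L)\le H(L)\le Z(L),\qquad Q(L)\le W(L)\le Z(L).
\end{equation}

The support of a nonidentity key is closed. Every nontrivial pointwise stabilizer $\K_X$ equals $\K[B]$ for exactly one closed set $B$, namely its support, and $B\cap X=\emptyset$. If $B$ is the support of a maximal key, no nonidentity element of $\K[B]$ fixes a letter of $B$. Thus fewer than $|B|$ maximal keys have support $B$.

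\begin{lemma}\label{avoid}
Suppose that, with probability at least $1/2$, the group $\St_L$ has a base of at most $h$ letters. Let $0<P(B)=w<1$, and condition on the message avoiding $B$. Then $\St_L$ has a base of at most $h+|B|$ letters with probability at least $1/2$. It has a base of at most $h+4Lw$ letters with probability at least $1/4$.
\end{lemma}

\begin{IEEEproof}
Draw an unconditioned message, and replace each of its letters that lies in $B$ by an independent letter with law $P(\cdot\,|\,\M\setminus B)$. The new message has the conditioned law. A base of the old stabilizer, together with the replaced letters, is a base of the new stabilizer. There are at most $|B|$ distinct replaced letters. By Markov's inequality, there are more than $4Lw$ of them with probability at most $1/4$.
\end{IEEEproof}

\begin{lemma}\label{order}
Suppose $Q(L)\le1/2$, and put $\kappa=\ln(2+\nu/L)$. If $B$ is closed and $w=P(B)$, then $Lw\ge1/2$ and $\ln|\K[B]|\le\gamma_1Lw\kappa$, where $\gamma_1$ is an absolute constant.
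\end{lemma}

\begin{IEEEproof}
The first claim follows from $1-Lw\le(1-w)^L\le Q(L)$.

Draw a message of length $2L$, and keep each position independently with probability $1/2$. At least $L$ positions are kept with probability at least $1/2$. So the kept letters form a base of $\K$ with probability at least $1/4$. More than $16Lw$ positions carry a letter of $B$ with probability at most $1/8$. We can therefore fix a message with $b\le16Lw$ such positions for which the kept letters form a base with probability at least $1/8$. Note that $b\ge1$, since $\K[B]\ne1$.

Let $f(x)$ count the occurrences of $x\in B$ in this message, and let $J$ be the subgroup of $\K[B]$ that preserves $f$. Put $n=|B|$, so that $n\le w\nu$. There are at most $\binom{n+b}{b}$ nonnegative integer functions on $B$ with sum $b$. As $y\ln(1+n/y)$ increases with $y$,
\begin{equation}\label{index}
\ln|\K[B]:J|\le b+b\ln(1+n/b)\le16Lw\,(1+\kappa).
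\end{equation}

The group $J$ acts on the $b$ pairs $(x,i)$ with $x\in B$ and $1\le i\le f(x)$, through the first coordinate. Identify $(x,i)$ with the $i$th occurrence of $x$. A uniformly random subset of the pairs then has trivial pointwise stabilizer in $J$ with probability at least $1/8$. In particular the action is faithful, and $J=1$ if $b=1$.

Let $b\ge2$ and $k=\frac12\log b$. In this action, take a maximal family of pairwise disjoint supports of nonidentity elements, each of size at most $k$. Suppose it has $j$ members. A base must meet all of them, so $1/8\le(1-b^{-1/2})^j$ and $j\le3\sqrt b$. The pointwise stabilizer of their union has index at most $b^{jk}\le2^{7b}$, since $\frac32\log^2b\le7\sqrt b$. This stabilizer is trivial or has minimal degree greater than $k$. By the theorem of Kempe, Pyber and Shalev, its order is at most $2^{20b}$. Hence $|J|\le2^{27b}$. Together with (\ref{index}) and $\kappa\ge\ln2$, this proves the lemma.
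\end{IEEEproof}

The following theorem is our main result.

\begin{theorem}\label{main}
There is an absolute constant $\gamma$ with the following property. Under the assumptions of this section, let $L,L'$ be positive integers with $Q(L)\le1/2$. Then
\begin{itemize}
\item[(a)] $\max\{H(L'),W(L')\}\le Q(L)$ if $L'\ge L+12\nu$;
\item[(b)] $\max\{H(L'),Z(L')\}\le Q(L)$ if $L'\ge L+\gamma L\ln(2+\nu/L)$.
\end{itemize}
Consequently, with $\Delta(L)=\lceil\min\{12\nu,\ \gamma L\ln(2+\nu/L)\}\rceil$, for every $L\ge1$
\begin{align}
H(L)&\ge\min\{\tfrac12,\ W(L+\Delta(L))\},\label{lower}\\
H(L+\Delta(L))&\le W(L)\qquad\text{whenever }W(L)\le\tfrac12 .\label{upper}
\end{align}
\end{theorem}

\begin{remark}
For the uniform source this gives $W(L+12N)\le H(L)\le W(L-12N)$ whenever $L>12N$ and $W(L-12N)\le1/2$. Neither $|\K|$ nor $q$ appears.
\end{remark}

\begin{IEEEproof}
(a) We prove a slightly stronger statement. Suppose that $\St_L$ has a base of at most $h$ letters with probability at least $1/2$, where $h\geq0$ is an integer. We claim that for every real $L'\ge L+12\nu$
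\begin{equation}\label{peierls}
\sum_{B\ \rm closed}2^{|B|}(1-P(B))^{L'}\le22^h\,Q(L).
\end{equation}

Put $r=\lceil\nu\rceil$, so that $N\le r\le3\nu/2$. Let $B\ne\M$ be closed, with $n=|B|\ge2$ and $w=P(B)$. Condition on a message of length $L+r$ avoiding $B$. Its letters remain independent, and each letter outside $B$ has probability at least $1/\nu$.

By Lemma~\ref{avoid}, with probability at least $1/2$ the stabilizer $G$ of the first $L$ letters has a base of at most $h+n$ letters. Also $G[B]=\K[B]$. Lemma~\ref{exchange} then gives a set $T_1$ outside $B$ with $G_{T_1}=\K[B]$ and $|T_1|\le\min\{h+3n,r\}$. By Lemma~\ref{collect}, the last $r$ letters contain $T_1$ with probability at least $22^{-h-3n}$. In that case $\St_{L+r}=\K[B]$. Removing the conditioning, we get
\[
\Pr\{\St_{L+r}=\K[B]\}\ge\tfrac12\,22^{-h-3n}(1-w)^{L+r}.
\]
This also holds, trivially, for $B=\M$. Since $w\nu\ge n$ and $L'-L-r\ge10.5\nu$,
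\[
(1-w)^{L'-L-r}\le e^{-10.5n}\le3^{-n}22^{-3n}.
\]
As $(2/3)^n\le1/2$, we obtain $2^n(1-w)^{L'}\le22^h\Pr\{\St_{L+r}=\K[B]\}$. These events are disjoint for distinct closed sets, and their union has probability $Q(L+r)\le Q(L)$. This proves (\ref{peierls}).

If $Q(L)\le1/2$ we may take $h=0$. The facts about closed sets noted above give
\[
H(L')\le\sum_{B\ \rm closed}\log(|B|!)\,(1-P(B))^{L'},\qquad W(L')\le\sum_{B\ \rm closed}|B|\,(1-P(B))^{L'} .
\]
Both coefficients are at most $2^{|B|}$, so (a) follows.

(b) Put $\kappa=\ln(2+\nu/L)$. Let $\pi\ne1$ be a key with $P_\pi>0$. Let $B$ be its support, $n=|B|$, $w=1-P_\pi$ and $b=\lfloor4Lw\rfloor$. By Lemma~\ref{order}, $Lw\ge1/2$, so $2Lw\le b\le4L$. Since $n\le w\nu$, the number $\rho=e(1+n/b)$ is at most $e(1+\nu/L)$.

Condition on $\pi\in\St_{13L}$, that is, on a message of length $13L$ avoiding $B$. By Lemma~\ref{avoid}, with probability at least $1/4$ the stabilizer of the first $L$ letters has a base of at most $b$ letters. The set $T_2$ of Lemma~\ref{exchange} then has at most $3b\le12L$ letters. By Lemma~\ref{collect}, the last $12L$ letters contain it with probability at least $(11(1+\nu/L))^{-3b}$. In that case $|\St_{13L}|\le\rho^{3b}|\K[B]|$. Lemma~\ref{order} now gives
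\[
\E\Big[\frac1{|\St_{13L}|}\ \Big|\ \pi\in\St_{13L}\Big]
\ge\tfrac14\big(11e(1+\nu/L)^2\big)^{-3b}e^{-\gamma_1Lw\kappa}
\ge e^{-\gamma_2Lw\kappa}\ge P_\pi^{\gamma_2L\kappa}.
\]
The constant $\gamma_2$ is absolute, because $b\le4Lw$, $Lw\ge1/2$ and $\kappa\ge\ln2$. Multiply by $\Pr\{\pi\in\St_{13L}\}=P_\pi^{13L}$ and sum over $\pi$. This yields
\[
Z(13L+\gamma_2L\kappa)\le\E\,\frac{|\St_{13L}|-1}{|\St_{13L}|}\le Q(13L)\le Q(L).
\]
In view of (\ref{easy}), part (b) holds with $\gamma=\gamma_2+12/\ln2$.

Finally, (a), (b) and (\ref{easy}) give (\ref{upper}). They also give (\ref{lower}) when $Q(L)\le1/2$. Otherwise $H(L)\ge Q(L)>1/2$.
\end{IEEEproof}

Theorem~\ref{main} describes the range in which the key is nearly exposed. The next theorem also covers large values of the equivocation, at the price of a dependence on $q$.

\begin{theorem}\label{all}
Put $\psi(p)=(q^p-1)/(q-1)$ and $c_q=q\ln q/(q-1)$. Under the assumptions of this section, for every integer $L\ge1$
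\begin{gather}
\log(1+Z(c_qL))\le\log\sum_{\pi\in\K}\psi(P_\pi)^L\le H(L)\le\log(1+Z(L)),\label{psi}\\
\tfrac1{11}\log(1+V(L+12\nu))\le H(L)\le\log q\cdot\log(1+V(L)).\label{VV}
\end{gather}
For each $q\ge2$, the constant $c_q$ in (\ref{psi}) cannot be decreased, and $\psi$ cannot be increased at any point of $(0,1)$.
\end{theorem}

\begin{IEEEproof}
The last inequality in (\ref{psi}) is Jensen's. We have $\psi(p)=\sum_{i\ge1}\alpha_ip^i$ with $\alpha_i>0$, $\sum\alpha_i=1$ and $\sum i\alpha_i=\psi'(1)=c_q$. The inequality of the means gives $\psi(p)\ge p^{c_q}$, and hence the first inequality.

For the middle one, let $\Gamma$ be the cone of nonnegative combinations of indicator functions of subgroups of $\K$. It is closed under products and limits. It contains $\pi\mapsto P_\pi$, and therefore $\pi\mapsto\psi(P_\pi)$. For nonzero $\omega\in\Gamma$, put $u_x=\sum_{\pi(x)=x}\omega(\pi)$. We claim that
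\begin{equation}\label{step}
\sum_{\pi\in\K}\omega(\pi)\psi(P_\pi)\le\prod_{x\in\M}u_x^{P(x)} .
\end{equation}
Normalize so that $\sum_\pi\omega(\pi)=1$. In any subgroup of $\K$, the stabilizer of a letter has index at most $q$. After relabelling the letters we thus have
\begin{equation}\label{simplex}
1\ge u_1\ge\dots\ge u_N\ge1/q .
\end{equation}
Put $s_j=P(1)+\dots+P(j)$ and $s_0=0$. Adding the letters of a set $F$ in increasing order and using the convexity of $\psi$, we get $\psi(P(F))\le\sum_{j\in F}(\psi(s_j)-\psi(s_{j-1}))$. So the left side of (\ref{step}) is at most the linear function $\sum_ju_j(\psi(s_j)-\psi(s_{j-1}))$ of $u$. The right side is concave in $u$. Each vertex of the simplex (\ref{simplex}) has its first $j$ coordinates equal to $1$ and the rest equal to $1/q$, for some $0\le j\le N$. There both functions equal $q^{s_j-1}$. This proves (\ref{step}).

For $0\le j\le L$ let $y_j=\E\log\sum_{\pi\in\St_j}\psi(P_\pi)^{L-j}$, where $\St_0=\K$ and $0^0=1$. Given the first $j<L$ letters, apply (\ref{step}) to the product of $\psi(P_\pi)^{L-j-1}$ with the indicator of $\St_j$. Taking logarithms and averaging gives $y_j\le y_{j+1}$. Hence $y_0\le y_L=H(L)$, as required.

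For optimality, let $\K$ be generated by a $q$-cycle, and let there be one further letter, of probability $p$. Then $H(1)=p\log q=\log(1+(q-1)\psi(p))$, so $\psi(p)$ cannot be increased. If $c<c_q$, then $p^c>\psi(p)$ for $p$ close to $1$.

We turn to (\ref{VV}). A permutation group $G$ has a base of at most $\log|G|$ letters. By Markov's inequality, (\ref{peierls}) therefore applies with $h=\lfloor2H(L)\rfloor$, and $V(L+12\nu)\le22^hQ(L)$. If $h=0$, then $\log(1+V(L+12\nu))\le2H(L)$. Otherwise $H(L)\ge1/2$, and this logarithm is at most $1+2H(L)\log22\le11H(L)$.

For the upper bound, take an inclusion-minimal base of $\St_L$, with $t$ letters. Then $|\St_L|\le q^t$. By minimality, the proper subsets of this base have distinct nontrivial stabilizers in $\St_L$. So the message avoids at least $2^t-1$ closed sets. Jensen's inequality gives $\E\,t\le\log(1+V(L))$.
\end{IEEEproof}

\begin{remark}
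The function $\psi$ is the one in \cite{HSS,AHO}, where coordinates are revealed independently of one another. Our proof of the middle inequality in (\ref{psi}) works unchanged if the $i$th letter has its own law $P_i$, with $\psi(P_\pi)^L$ replaced by $\prod_i\psi(P_i(F(\pi)))$. Independent erasures are the special case in which $P_i$ is supported on a letter that reveals coordinate $i$ and a letter fixed by all keys.
\end{remark}

An elementary argument also determines the constant left open by (\ref{old}).

\begin{proposition}\label{exact}
Let ${\cal F}$ be the family of fixed sets of maximal keys. Put $A(L)=\sum_{F\in{\cal F}}P(F)^L\log|\K_F|$ and $\eta(L)=\sum_x(1-P(x))^L$. For $L\geq1$,
\[
H(L)\le|{\cal F}|\,R^L\log q,\qquad (1-\eta(L))A(L)\le H(L)\le(1+\eta(L)\log q)A(L).
\]
In particular, if $R>0$ then $H(L)/R^L\to\sum_{F\in{\cal F},\,P(F)=R}\log|\K_F|$ as $L\to\infty$.
\end{proposition}

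\begin{IEEEproof}
Suppose that exactly $a$ members of ${\cal F}$ contain all letters of the message. Choose one letter outside each of them. The chosen letters form a base of $\St_L$, since every nonidentity key has its fixed set inside a member of ${\cal F}$. So $\log|\St_L|\le a\log q$, which gives the first bound.

Given that the message lies in $F^L$, we have $\St_L=\K_F$ unless some letter of $F$ is missing. The latter has conditional probability at most $\eta(L)$. The events $\St_L=\K_F$ are disjoint, which gives the lower bound, and they contribute at most $A(L)$ to $H(L)$. All other messages contribute at most $\eta(L)\log q\sum_FP(F)^L\le\eta(L)A(L)\log q$.
\end{IEEEproof}

\section{Applications}

1. \emph{The amount of plaintext that exposes the key.} Let $L_Q$, $L_H$ and $L_W$ be the least positive integers at which $Q$, $H$ and $W$ are at most $1/2$. By (\ref{easy}) and Theorem~\ref{main}, both $L_H$ and $L_W$ lie in $[L_Q,\,L_Q+\Delta(L_Q)]$. For the uniform source and any sequence of groups, $W$ thus determines $L_H$ within a constant factor if $L_H/N$ is bounded away from zero. It determines $L_H$ within a factor $1+o(1)$ if $L_H/N\to\infty$.

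For the uniform source, $P_\pi$ is the fixed point ratio of $\pi$, so part (b) is a converse to the method of \cite{LS} for every permutation group of degree $N$. If $L$ random points form a base with probability at least $1/2$, then the union bound over all nonidentity elements proves this for $O(L\ln(2+N/L))$ points.

2. \emph{The ciphers of \cite{BL}.} Let $N\ge4$ and $L\to\infty$. For the uniform source, Proposition~\ref{exact} gives $H(L)\sim\binom N2(1-2/N)^L$ for the symmetric group and $H(L)\sim\binom N3(1-3/N)^L\log3$ for the alternating group. For the cipher that permutes the positions in blocks of $d\ge2$ letters, the equivocation after $k\to\infty$ blocks is asymptotic to $\binom d2(\sum_xP(x)^2)^k$. For the affine group of a field, $H(L)\sim\log(N-1)\sum_xP(x)^L$.

3. \emph{The term $12\nu$ has the right order.} Take the symmetric group, the uniform source and $L=\lceil N\ln(N/u)\rceil$, with $u>0$ fixed and $N\to\infty$. The number $U$ of missing letters has factorial moments $N(N-1)\cdots(N-j+1)(1-j/N)^L\to u^j$. So it converges, with all moments, to a Poisson variable of mean $u$. Therefore
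\[
\lim H(L)=\lim\E\log U!=\frac{u^2}2-\Big(\frac12-\frac{\log6}6\Big)u^3+O(u^4),
\]
whereas $W(L+\delta N)\to e^{-2\delta}u^2/2$. Since $\log6<3$, we can fix small $u,\delta>0$ such that $H(L)<\min\{1/2,W(L+\delta N)\}$ for all large $N$. Thus a delay $o(\nu)$ does not suffice in (\ref{lower}).

4. \emph{The term $L\ln(2+\nu/L)$ has the right order.} Let $s\ge16$ be a power of two, $q=s^2$, $k\ge\log\log q$ an integer, and $n=4ks$. There are $a_1,\dots,a_n\in\mathbb F_q^k$ such that every nonzero $v$ satisfies $v\cdot a_i=0$ for fewer than $4k$ indices $i$. Indeed, for random $a_i$ a given $v$ fails with probability at most $\binom n{4k}q^{-4k}\le(e/s)^{4k}\le q^{-k}$.

Let $\K=\mathbb F_q^k$ act on $\{1,\dots,n\}\times\mathbb F_q$ by $(i,y)\mapsto(i,y+v\cdot a_i)$. Add $nq$ letters fixed by all keys, and take the uniform source. Then $\nu=N=8ks^3$, and $1/2\le P_\pi\le3/4$ for $\pi\ne1$.

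The stabilizer $\St_L$ is a subspace, say of dimension $D_L$. While $D_L>0$, each new letter lowers it with probability at least $1/4$. Hence $\E[2^{D_L};D_L>0]\le2^k(7/8)^L$, and
\[
H(18k)=\log q\cdot\E D_{18k}\le4^k(7/8)^{18k}<2^{-k}.
\]
On the other hand, any $k-1$ letters of $\{1,\dots,n\}\times\mathbb F_q$ are fixed by some maximal key, and each maximal key fixes less than a fraction $1/s$ of that set. So $|\Kmax|\ge s^{k-1}$, and $W(L')\ge s^{k-1}2^{-L'}\ge1$ for $L'\le(k-1)\log s$.

At $L=18k$ we have $\nu/L=4s^3/9$, and (\ref{lower}) requires a delay exceeding $(k-1)\log s-18k$. For large $s$ this is at least a constant multiple of $L\ln(2+\nu/L)$.

For fixed $s$ and $k\to\infty$, the same family shows the gap in (\ref{old}). The two bounds there differ by a factor exponential in $N$. The lower one is below $1/2$ already at $L=3$, although $L_H\ge k$ is proportional to $N$. By the first application, $L_W$ is within a constant factor of $L_H$.

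\section{Conclusions}

For a memoryless source with positive letter probabilities and equiprobable keys from a permutation group, the fixed sets of the maximal keys determine more than the exponent of the key appearance equivocation. They locate the length at which it falls below any level up to $1/2$, within a delay that is independent of the group and of optimal order. We have not optimized the constants $12$ and $\gamma$, and we leave open whether part (a) of Theorem~\ref{main} holds with $Z$ in place of $W$.

\end{document}
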